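# Feasibility Guarantees for Learning-based Robust Optimization: A Proof by Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based robust optimization fits the shape of an uncertainty set on one part of the data and its size on another. Hong, Huang and Lam showed that the resulting solutions satisfy a chance constraint with prescribed confidence, under a sample size requirement that involves no dimension. We prove their theorem with one union bound. If the calibration fails with probability $\beta$, then repeating it $K$ times gives $\beta^K\le K\delta^{K-1}$, which forces $\beta\le\delta$. The argument uses no population quantile, no distribution of an order statistic and no continuity assumption. It also yields the asymptotic tightness of the procedure, with explicit rates.

## 1. Introduction

A decision made from finitely many observations often has to remain safe for outcomes that have not yet been observed. This requirement is commonly modeled by the chance-constrained program (CCP)

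$$
\text{minimize } f(x)\quad\text{subject to}\quad P(g(x;\xi)\in\mathcal A)\ge 1-\epsilon. \tag{1}
$$

Here $x\in\mathbb R^d$ is the decision, $\xi\in\mathbb R^m$ has an unknown distribution $P$, and the safety condition $g(x;\xi)\in\mathcal A$ may be violated with probability at most $\epsilon$. Given i.i.d. data from $P$, one seeks a solution that is feasible for (1) with confidence $1-\delta$.

Hong et al. (2021) obtain such a solution through robust optimization (RO). They learn the shape of an uncertainty set from part of the data, and then enlarge the set until it covers a specified number of the remaining observations. Their main theorem (Theorem 1 in their paper) states that $\log\delta/\log(1-\epsilon)$ observations suffice for the second step, whatever the values of $d$ and $m$.

Our contribution is a proof of this theorem with fewer ingredients. A *fixed* set of small probability is unlikely to cover many observations. The difficulty is that the calibrated set is not fixed, since it depends on the observations it covers. The standard remedy is to construct a deterministic substitute from a population quantile, and to translate both the content of the set and its number of covered points into statements about that quantile. We construct no substitute. Instead we repeat the calibration on independent samples and observe that the largest of the resulting sets covers many points of *every* sample.

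The statistical content of the theorem is classical. Binomial confidence bounds for quantiles go back to Thompson (1936), and nonparametric tolerance limits to Wilks (1941). Scheffé and Tukey (1945) extended both to discontinuous distributions. With a learned score, the same bound appears in conformal prediction (Vovk 2012, Proposition 2b), Neyman–Pearson classification (Tong et al. 2018, Proposition 1) and PAC prediction sets (Park et al. 2020, Theorem 1). Hulsman (2022) discusses the link between conformal prediction and tolerance regions. In particular, the validity of the theorem without continuity is already known. The shortest earlier proofs we know are the quantile arguments of Vovk (2012), Hong et al. (2021) and Duchi (2025, Section 2.1), and we take these as our benchmark.

Our argument combines two existing ideas. The first is to take a union bound over the observation that determines the output, as in sample compression (Littlestone and Warmuth 1986) and scenario optimization (Calafiore and Campi 2006). We let an entire calibration sample play the role of one observation. The second is the tensor power trick (see, e.g., Tao 2008), which removes the factor lost in the union bound. Auxiliary samples of arbitrary size are also used by Campi and Garatti (2008) and Marques F. (2023), who identify exact distributions through a moment problem and de Finetti's theorem, respectively. We are not aware of an earlier proof of this guarantee by the combination used here.

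Section 2 describes the procedure and proves the theorem. Section 3 compares the proof with existing ones. The Appendix treats asymptotic tightness, which the main proof does not need.

## 2. Framework and Guarantees

Throughout, $\epsilon,\delta\in(0,1)$. For an uncertainty set $\mathcal U\subset\mathbb R^m$, the RO approximation of (1) is

$$
\text{minimize } f(x)\quad\text{subject to}\quad g(x;\xi)\in\mathcal A\ \ \forall\,\xi\in\mathcal U. \tag{2}
$$

We call a set $\mathcal S$ *deficient* if its content $P(\xi\in\mathcal S)$ is less than $1-\epsilon$. The aim is to build $\mathcal U$ from the data $D$ so that

$$
\mathbb P_D\big(P(\xi\in\mathcal U(D))\ge1-\epsilon\big)\ge1-\delta, \tag{3}
$$

where $\mathbb P_D$ refers to the data and $P$ to a fresh draw of $\xi$.

### 2.1. Calibrating Uncertainty Sets

The procedure of Hong et al. (2021) divides $D$ into two independent samples $D_1$ and $D_2$, of sizes $n_1$ and $n_2$.

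**Phase 1 (shape).** From $D_1$, construct any score $t:\mathbb R^m\to\mathbb R$. For instance, $t(\xi)=(\xi-\mu)'\Sigma^{-1}(\xi-\mu)$ with estimated $\mu$ and $\Sigma$ leads to an ellipsoid.

**Phase 2 (size).** Let $Bin(n,p)$ denote a binomial variable, and put

$$
i^*=\min\big\{r\in\{1,\ldots,n_2\}:\ \mathbb P(Bin(n_2,1-\epsilon)\le r-1)\ge1-\delta\big\}. \tag{4}
$$

Output $\mathcal U=\{\xi:t(\xi)\le s\}$, where $s$ is the $i^*$-th smallest score in $D_2$.

Observations and scores are counted with multiplicity. As usual, the score is jointly measurable in $(D_1,\xi)$, and the safety condition is measurable in $\xi$. The probability in (4) equals $1-(1-\epsilon)^{n_2}$ at $r=n_2$, so $i^*$ exists exactly when $n_2\ge\log\delta/\log(1-\epsilon)$.

### 2.2. Statistical Guarantees via Replication

The following is Theorem 1 of Hong et al. (2021), without its assumptions that $P$ and the distribution of $t(\xi)$ are continuous.

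**Theorem 1 (Finite-sample feasibility).** *Let $D$ be i.i.d. from any distribution $P$ on $\mathbb R^m$, and let $n_2\ge\log\delta/\log(1-\epsilon)$. Then the set $\mathcal U$ of Section 2.1 satisfies (3). Moreover, with confidence $1-\delta$, all feasible solutions of (2), and hence all optimal ones, are feasible for (1).*

*Proof of Theorem 1.* First,

$$
\text{a fixed deficient set covers at least } i^* \text{ of } n_2 \text{ i.i.d. points with probability at most } \delta. \tag{5}
$$

Indeed, if its content is $p<1-\epsilon$, the number of covered points is distributed as the number of $n_2$ independent uniforms on $[0,1]$ that fall below $p$. This is at most the number that fall below $1-\epsilon$, to which (4) applies.

Fix $D_1$, and let $\beta$ be the probability that Phase 2 outputs a deficient set. Run Phase 2 on $K$ independent samples of size $n_2$, obtaining $\mathcal U_1,\ldots,\mathcal U_K$. Each of these sets covers at least $i^*$ points of its own sample. They are sublevel sets of the same $t$, so one of them contains all the others. Hence, if all $K$ sets are deficient, then for some $j$,

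$$
\mathcal U_j\text{ is deficient and covers at least } i^* \text{ points of each of the other } K-1 \text{ samples.}
$$

For each fixed $j$, conditioning on the $j$-th sample and using (5) shows that this event has probability at most $\delta^{K-1}$. The union bound gives

$$
\beta^K\le K\delta^{K-1}. \tag{6}
$$

Taking $K$-th roots and letting $K\to\infty$ yields $\beta\le\delta$. Averaging over $D_1$ gives (3).

Finally, any $x$ feasible for (2) satisfies the safety condition throughout $\mathcal U$, so it is feasible for (1) whenever $\mathcal U$ is not deficient. $\square$

The replications occur only in the analysis, and the procedure needs no additional data. Note also that we never condition on $\mathcal U_j$ being the largest set, which would bias the other samples. The factor $K$ in (6) pays for that selection, and it disappears on taking roots.

Interchanging the largest and the smallest set shows that the guarantee is tight for continuous scores. This gives a quantitative form of Theorem 2 of Hong et al. (2021), whose two limits follow by letting $n_2\to\infty$.

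**Theorem 2 (Tightness with explicit rates).** *In the setting of Theorem 1, fix $D_1$ and suppose that $t(\xi)$ has a continuous distribution. Write $C=P(\xi\in\mathcal U)$. Then:*

1. *For every $\gamma>0$,*
$$\mathbb P_{D_2}\big(|C-(1-\epsilon)|>\gamma\big)\le\frac{1}{2n_2\gamma^2\delta(1-\delta)}.$$
2. *The attained confidence satisfies*
$$0\le\mathbb P_{D_2}(C\ge1-\epsilon)-(1-\delta)\le\sqrt{\frac{\pi}{8n_2\epsilon(1-\epsilon)}}.$$

The proof is in the Appendix. Unlike the original, it needs neither the Berry–Esseen theorem nor the asymptotics of $i^*$.

## 3. Comparisons with Existing Proofs

Every proof of Theorem 1 has to interpret the binomial probability in (4), account for $D_1$, and pass from (3) to feasibility. The proofs differ in how they handle the dependence of $\mathcal U$ on $D_2$. Let $F$ be the distribution function of $t(\xi)$.

1. *Quantile arguments.* These introduce $q=\inf\{y:F(y)\ge1-\epsilon\}$ and establish three facts: deficiency of $\mathcal U$ forces $s<q$; the event $s<q$ puts $i^*$ scores below $q$; and $P(t(\xi)<q)\le1-\epsilon$. The first and third facts rest on the one-sided limits of $F$ at $q$. Hong et al. (2021) assume continuity and isolate the count in a lemma on order statistics. Vovk (2012) allows an atom at the threshold and tracks the masses with and without it. Duchi (2025) gives a compact version, ending with Hoeffding's inequality in place of the exact binomial tail.

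2. *Distributional arguments.* These identify $F(s)$ as a Beta variable when there are no ties, and use a comparison when there are (Scheffé and Tukey 1945; Angelopoulos et al. 2024, Section 4.1). The identification goes through the probability integral transform and uniform order statistics, or through exchangeability and de Finetti's theorem (Marques F. 2023).

3. *Replication.* Inequality (6) replaces all of these steps. Neither $F$ nor $q$ appears, and atoms, ties and flat stretches of $F$ need no attention. The proof uses only two properties of Phase 2, both evident from its definition: each output covers $i^*$ points of its own sample, and any two outputs are nested.

We caution that the benchmark is already short. For continuous scores, a tightly written quantile proof takes about as many lines as ours, and it does without the monotonicity in (5) and the limit $K^{1/K}\to1$. The simplification we claim is therefore in what must be constructed and verified, not in line count. The population threshold, the facts about it and the continuity hypotheses are all removed, with no loss in the confidence level or the sample size.

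## Appendix: Remaining Proof from Section 2

*Proof of Theorem 2.* All probabilities are conditional on $D_1$. Write $n=n_2$ and $p=1-\epsilon$, and let $N_a\sim Bin(n,a)$. We first recover the classical identity

$$
\mathbb P(C\ge a)=\mathbb P(N_a\le i^*-1),\qquad 0<a<1. \tag{7}
$$

The argument for Theorem 1, with $a$ in place of $1-\epsilon$ and $\mathbb P(N_a\ge i^*)$ in place of $\delta$ in (5), gives $\mathbb P(C<a)\le\mathbb P(N_a\ge i^*)$. This is the inequality "$\ge$" in (7).

For the reverse inequality, suppose that all $K$ replications have content at least $a$, and let $s_j$ be the smallest of their thresholds. The set $\{\xi:t(\xi)<s_j\}$ has content at least $a$, by continuity, and it covers at most $i^*-1$ points of each of the other samples. A fixed set of content at least $a$ covers at most $i^*-1$ points of a sample with probability at most $\mathbb P(N_a\le i^*-1)$, by the coupling used for (5). The union bound over $j$ therefore gives

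$$
\mathbb P(C\ge a)^K\le K\,\mathbb P(N_a\le i^*-1)^{K-1}.
$$

Taking $K$-th roots and letting $K\to\infty$ completes the proof of (7).

Next, let $N\sim Bin(n,p)$ be independent of $N_a$. The definition and minimality of $i^*$ give

$$
\mathbb P(N\le i^*-1)\ge1-\delta,\qquad \mathbb P(N\ge i^*-1)>\delta, \tag{8}
$$

where the second inequality is trivial if $i^*=1$.

*Proof of Part 1.* The variable $N_a-N$ has mean $n(a-p)$ and variance at most $n/2$. For $a=p-\gamma>0$, relations (7) and (8) and Chebyshev's inequality give

$$
(1-\delta)\,\mathbb P(C<a)\le\mathbb P(N<i^*\le N_a)\le\mathbb P(N_a-N\ge0)\le\frac1{2n\gamma^2}.
$$

For $a=p+\gamma<1$, they give

$$
\delta\,\mathbb P(C\ge a)\le\mathbb P(N_a\le i^*-1\le N)\le\mathbb P(N_a-N\le0)\le\frac1{2n\gamma^2}.
$$

The event $\{C<p-\gamma\}$ is empty if $p-\gamma\le0$, and $\{C>p+\gamma\}$ is empty if $p+\gamma\ge1$. Adding the two tail bounds proves Part 1.

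*Proof of Part 2.* By (7) and (8),

$$
0\le\mathbb P(C\ge p)-(1-\delta)\le\mathbb P(N=i^*-1).
$$

We bound the right side by the standard Fourier estimate for a binomial mass. For $|\theta|\le\pi$, the inequality $|\sin(\theta/2)|\ge|\theta|/\pi$ gives

$$
|\epsilon+pe^{\mathrm i\theta}|^2=1-4p\epsilon\sin^2(\theta/2)\le e^{-4p\epsilon\theta^2/\pi^2}.
$$

Hence, for every integer $k$,

$$
\mathbb P(N=k)=\frac1{2\pi}\int_{-\pi}^{\pi}(\epsilon+pe^{\mathrm i\theta})^ne^{-\mathrm ik\theta}\,d\theta
\le\frac1{2\pi}\int_{-\infty}^{\infty}e^{-2np\epsilon\theta^2/\pi^2}\,d\theta
=\sqrt{\frac{\pi}{8np\epsilon}}.
$$

Taking $k=i^*-1$ proves Part 2. $\square$
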